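# Tame Monte Carlo: Black-Box Integration and Variational Inference at Every Polynomial Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational inference relies on Monte Carlo gradient estimators, whose variance after $N$ evaluations is of order $N^{-1}$. Randomized quasi-Monte Carlo improves this to $N^{-2}$ under smoothness conditions that neural networks and branching programs violate. We show that smoothness is not needed and that $N^{-2}$ is not the limit. For every dimension and every $k$, we construct an unbiased black-box estimator with variance $O(N^{-k})$ on every *tame* (o-minimal) integrand that has a finite moment of a given order $p>2$. This class covers loop-free programs built from arithmetic, comparisons, exponentials, logarithms and Gaussian quantiles. The estimator is told nothing about the singularities of the integrand and runs in time $N^{1+o(1)}$. As a consequence, tame Monte Carlo objectives with Lipschitz gradient can be minimized to accuracy $\varepsilon$ with $O(\varepsilon^{-\delta})$ evaluations, for every $\delta>0$. We also show that $N^{-2}$ is a barrier for all non-adaptive rules, and that $2$ is the optimal exponent for guarantees that are uniform over tame families.

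## 1 Introduction

Many objectives in statistics and machine learning are expectations, and their gradients have to be estimated by running a simulation. The accuracy obtained from $N$ runs then determines the cost of optimization.

Buchholz, Wenzel and Mandt (2018) proposed to drive these simulations by randomized quasi-Monte Carlo (RQMC) points. They obtained gradient variance $O(N^{-2})$, and hence faster convergence than stochastic gradient descent (SGD). Their analysis requires continuous mixed derivatives on the unit cube. Gaussian quantiles violate this condition at the boundary, and ReLU gradients violate it in the interior. For integrands with general jumps in dimension $d$, the known RQMC variance bounds have the form $N^{-1-c/d}$.

The integrands that arise in practice have a different kind of regularity: they are computed by finite programs. They may have jumps, poles, cusps and thin ridges, but they cannot oscillate infinitely often. We ask how fast such a function can be integrated when the program is available only as a black box.

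We obtain four results.

- Every polynomial rate is attainable, in every dimension, by an unbiased estimator that runs in almost linear time.
- An approximation of a tame set can be tested in regions computed from the approximation alone. This is the main step, and it lets us find errors of volume far below $1/N$.
- Tame Monte Carlo objectives with Lipschitz gradient can be optimized at every polynomial rate.
- Going beyond $N^{-2}$ requires both adaptive sampling and constants that depend on the integrand.

Section 2 discusses earlier work, and Section 3 presents the estimator and the theorems. Section 4 treats examples and Section 5 concludes. All proofs are in the appendices.

## 2 Related Work

**Quasi-Monte Carlo and variational inference.** Liu and Owen (2021) extended the approach of Buchholz et al. to quasi-Newton methods. Higher-order nets give faster rates for smoother integrands (Dick, 2011). He and Wang (2015) analyzed RQMC for discontinuous integrands. Preintegration restores smoothness when a discontinuity has a known monotone structure (Griewank et al., 2018).

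**Integration with singularities.** The closest earlier result is due to Plaskota and Wasilkowski (2005). For functions of *one* variable with finitely many unknown singular points, they showed that adaption recovers the smooth rate asymptotically, although in general not in the worst case. Active learning achieves fast rates when a boundary is the graph of a smooth function (Castro and Nowak, 2008). Balcan et al. (2010) showed how much target-dependent constants can help in active learning. To our knowledge, no earlier black-box method attains arbitrary order even on all semialgebraic sets in three dimensions.

Given explicit formulas, semialgebraic volumes can be computed to high precision (Lairez et al., 2019). Bareilles et al. (2023) studied piecewise polynomial regression of tame functions. The negative results of Grohs and Voigtlaender (2021) and Feischl et al. (2025) on neural network quadrature concern worst cases over networks of unbounded size. Here the integrand is fixed.

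**Techniques.** We use the Yomdin–Gromov parametrization in the form given by Pila and Wilkie (2006). Our learner combines the ellipsoid method (Maass and Turán, 1994) with rational approximation of the sign function (Newman, 1964; Beigel et al., 1995; Klivans and Servedio, 2008). Lemma 6 adapts the Jacobian argument of Katz and Rogers (2018) for the polynomial Wolff axioms. The recursion behind Lemma 5 is inspired by constant-round fractional covering (Kuhn and Wattenhofer, 2005). Definable substitutes for volume go back to Karpinski and Macintyre (1997), and the bias removal in Lemma 3 is that of Rhee and Glynn (2015).

## 3 Tame Monte Carlo

### 3.1 Background: Monte Carlo Objectives and Tame Functions

In Monte Carlo variational inference one minimizes the negative evidence lower bound $F(\lambda)$. After the latent variables are written as functions of uniform variables, both the score function gradient and the reparameterization gradient take the form

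$$\nabla F(\lambda)=\int_{(0,1)^d}g(\lambda,u)\,du. \tag{1}$$

**Tame functions.** An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^m$ that contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ must be finite unions of points and intervals. Fix any such structure and call its members *tame*. A function is tame if its graph is, and a *tame family* consists of the fibers of one tame set. Anything defined from tame sets by a first-order formula is tame.

One such structure contains $\exp$, $\log$, the normal distribution function $\Phi$, and all analytic functions restricted to compact boxes (Speissegger, 1999). Our algorithm does not depend on the structure.

**Cost.** We count evaluations of the integrand and operations on real numbers. The operations are arithmetic, comparisons, uniform random draws, and extraction of real polynomial roots at a cost polynomial in the degree.

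### 3.2 The Estimator

**From functions to sets.** Let $f:(0,1)^d\to\mathbb R$, $D=d+1$, $Q=(0,1)^D$ and $\chi(z)=\frac12+\frac{z}{2(1+|z|)}$. One evaluation of $f$ decides membership in

$$X=\{(u,y)\in Q: y<\chi(f(u))\}.$$

We learn an approximation $H$ of $X$ and turn it into a control variate. Below, $|S|$ denotes Lebesgue measure, and distances are taken in the maximum norm.

**The learner.** The hypothesis is $H=\{x\in Q:P(x)>0\}$. Here $P$ is the center of an ellipsoid in the $m$-dimensional coefficient space of polynomials of degree at most $n$. Initially $n=1$ and the ellipsoid is the ball of radius 2. Each misclassified point gives a central cut and one step of the ellipsoid method. After $2m(m+1)(n+m+2)$ cuts, the learner doubles $n$ and restarts.

**Test regions.** The difficulty is to find misclassified points. Suppose $X$ contains the cusp $|x_2-\varphi(x_1)|<x_1^{100}$, with $\varphi$ unknown. Uniform sampling misses a tip of volume about $1/N$. That tip is very long compared with its width, so the search has to extrapolate along it.

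Fix an integer $j\ge D+5$ and set

$$r=j+D+1,\quad a=2D+11,\quad A=a(D+1)+4,\quad \beta=A+D+9,\quad t=N^{-1/(\beta+1)}.$$

Let $\tau_0$ be the smallest power of two with $\tau_0^{j+A}\ge t$. Let $\mathcal S$ be the set of powers of two in $[t,\tau_0]$.

For $\tau\in\mathcal S$, equation (7) in Appendix B.1 defines a semialgebraic set $G(H,\tau)$ from $H$ and $\tau$ alone. Informally, it contains the points whose label depends on details of $H$ of volume about $\tau^j$ or less. We extend it along polynomial curves $\gamma:\mathbb R\to\mathbb R^D$. With $\xi_i=1-i/(8Dr)$, put

$$T(H,\tau)=\{\gamma(0)\in Q:\ \deg\gamma<r,\ \operatorname{dist}(\gamma(\xi_i),G(H,\tau))\le\tau^j\text{ for }1\le i\le Dr\}. \tag{2}$$

**Algorithm 1: Tame Monte Carlo**

*Input:* an oracle for $f$, a budget $N\ge2$, an order $j$, a truncation level $R\ge1$ and a tolerance $\varepsilon$.

1. In round $i=1,2,\dots$, draw $\lfloor N/(4i^2)\rfloor$ independent test points. Each is uniform on $Q$ with probability $1/2$. Otherwise choose $\tau\in\mathcal S$ uniformly and sample from $T(H,\tau)$, using Lemma 2(b) with $b=j+A+1$.
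2. If $H$ misclassifies some test point, pass one such point to the learner and begin the next round.
3. Otherwise put $\hat f(u)=-R+|\{z\in[-R,R]:(u,\chi(z))\in H\}|$. By Lemma 3, compute an unbiased estimate $\hat\mu$ of $\int\hat f$ with error at most $\varepsilon$.
4. Return $\hat I_N$, the sum of $\hat\mu$ and the average of $f-\hat f$ over $\lfloor N/2\rfloor$ fresh uniform points.

Since $\sum_i1/(4i^2)<1/2$, at most $N$ evaluations are used. Conditioning on $H$ shows that $\hat I_N$ is unbiased for every integrable $f$, tame or not.

### 3.3 Theoretical Properties

**Integration at every order.** Our main result is the following.

**Theorem 1.** *Let $d,k\ge1$ and $p>2$. The parameters of Algorithm 1 can be chosen from $d,k,p,N$ alone so that, for every tame $f\in L^p((0,1)^d)$,*

$$\mathbb E\hat I_N=\int f,\qquad \operatorname{Var}\hat I_N=O(N^{-k}).$$

*The expected number of operations is at most $N^{1+o(1)}$. The implied constants depend on $f$, $k$ and $p$.*

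In particular, the volume of any tame subset of the cube can be estimated to accuracy $\varepsilon$ from $O(\varepsilon^{-\delta})$ membership queries, for every $\delta>0$.

The theorem rests on a deterministic statement. A semialgebraic set has *complexity at most $n$* if it is given by a quantifier-free formula of length at most $n$ in polynomials of degree at most $n$.

**Theorem 2.** *There is $\eta=\eta(D,j)>0$ such that the following holds for every tame $X\subset Q$ and all $t<t_0(X,j)$. Let $H\subset Q$ have complexity at most $t^{-\eta}$, and let $E=H\triangle X$. If $t^j<|E|\le t$, then some $\tau\in\mathcal S$ satisfies*

$$|E\cap T(H,\tau)|\ge\max\{t^{j+A},\ t^\beta|T(H,\tau)|\}.$$

The exponent $\beta$ does not depend on $j$. An error of volume $t^j$ is therefore found with about $t^{-\beta}$ queries, however large $j$ is.

**Monte Carlo objectives.** An optimizer visits many values of $\lambda$. We handle them together by learning $g$ jointly in $(\lambda,u)$.

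**Theorem 3.** *Let $F:[0,1]^{d'}\to\mathbb R$ have an $L$-Lipschitz gradient of the form (1), where $g$ is tame and lies in $L^p(d\lambda\,du)$ for a given $p>1$. For every $k$, $N$ evaluations of $g$ suffice to construct a map $\hat g$ with*

$$\mathbb E\sup_\lambda\|\hat g(\lambda)-\nabla F(\lambda)\|=O(N^{-k}).$$

*Without further evaluations, one obtains $\hat\lambda$ with $\mathbb EF(\hat\lambda)-\min F=O(N^{-k})$. The expected running time is polynomial in $N$. If $F$ is strongly convex, it is at most $N^{1+o(1)}$.*

For strongly convex objectives, the corresponding gap is $O(N^{-1})$ for SGD and $O(N^{-2})$ for the method of Buchholz et al. under their smoothness condition.

**The role of $N^{-2}$.** A method is *non-adaptive* if it chooses its nodes, possibly at random, before seeing any function value. All Monte Carlo and RQMC rules are non-adaptive, even with control variates fitted afterwards.

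**Theorem 4.**

*(a) For every $\delta>0$, the parameters of Algorithm 1 can be chosen so that $\sup_\lambda\operatorname{Var}\hat I_N(f_\lambda)=O(N^{-2+\delta})$ for every tame family with $\sup_\lambda\|f_\lambda\|_p<\infty$ for all finite $p$.*

*(b) Every method that uses at most $N$ evaluations has mean squared error at least $1/(32N^2)$ on the indicator of some interval in $(0,1)$.*

*(c) For every sequence of non-adaptive methods with $N$ nodes, there is a fixed $\theta$ such that the mean squared error on $\mathbf 1\{u<\theta\}$ is not $o(N^{-2})$.*

**Other remarks.** These are complexity results in fixed dimension. The algorithm uses quantifier elimination, its constants are very large, and we do not claim that it is practical. By Theorem 4(b), the budget at which the fast rate sets in cannot be bounded without information about $f$.

## 4 Examples

**The models of Buchholz et al.** Their experiments use a hierarchical linear regression, a multilevel Poisson model and a ReLU Bayesian neural network, with Gaussian or lognormal variational factors. In each case both gradient estimators are finite expressions in arithmetic, comparisons, $\exp$, $\log$ and $\Phi^{-1}$. They are therefore tame.

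Take positive latent variables on the log scale, and restrict $\lambda$ to a compact box on which the variational scales are positive. The estimators are then bounded by $C\exp(C\|\Phi^{-1}(u)\|)$, so all their moments are bounded. Differentiating the Gaussian density shows that $F$ is smooth. Theorems 1, 3 and 4(a) thus apply, and the same holds for networks of any fixed depth.

**Branching programs.** Categorical variables and tests on continuous variables preserve tameness. Hence the results cover score function gradients of loop-free probabilistic programs and finite-horizon policy gradients with tame dynamics, subject to the stated moment and Lipschitz conditions. Unbounded loops and periodic functions of unbounded arguments are not covered.

## 5 Conclusion

In fixed dimension, tameness and a moment bound suffice for black-box integration at every polynomial rate, and the same rates carry over to variational inference. The exponent 2 proposed for quasi-Monte Carlo gradients is optimal among uniform guarantees, and adaptive sampling goes beyond it on each fixed model. It remains open whether the test regions can be replaced by ones that are cheap enough for practical use.

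## A Additional Information on Tame Geometry

Positive constants $C,c$ may depend on dimensions, fixed exponents and fixed tame families. They never depend on $H$ or on the small parameters. For semialgebraic data of complexity $n\ge2$, the symbol $\Lambda$ stands for any factor $C(n\log(1/t))^{O(1)}$ whose exponent does not depend on $X$.

### A.1 Results from the Literature

**(F1)** The members of a tame family have a bounded number of connected components. The boundary of a tame set is null, and tame maps are $C^1$ off a closed null set. If $s:\Omega\to(0,1)$ is tame and continuous, Hardt triviality gives $s_0>0$ such that every $u$ with $s(u)<s_0$ lies on a continuous path $\pi:(0,s_0)\to\Omega$ with $s(\pi(\sigma))=\sigma$. See van den Dries (1998).

**(F2)** Given a tame family of subsets of $(0,1)^m$ and an integer $r$, each member of positive measure is the union of the images of at most $C$ tame $C^r$ maps on $(0,1)^m$ whose partial derivatives up to order $r$ are bounded by 1 (Pila and Wilkie, 2006).

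**(F3)** A fixed first-order formula, applied to semialgebraic sets of complexity $n$, defines a set of complexity $n^{O(1)}$ with $n^{O(1)}$ components. Its description and an adapted cylindrical decomposition can be computed in $n^{O(1)}$ operations (Basu et al., 2006).

**(F4)** If a polynomial $P$ has bounded degree and coefficient $\ell_1$-norm 1, then $|\{x\in Q:|P(x)|<\delta\}|\le C\delta^c$ (Carbery and Wright, 2001).

Points with nonzero Jacobian are isolated in their fiber. For a tame $C^1$ map $\psi$ between spaces of equal dimension and a measurable set $W$, the area formula therefore gives

$$|\psi(W)|\le\int_W|\det D\psi|\le C|\psi(W)|. \tag{3}$$

For semialgebraic maps of complexity $n$, one may take $C=n^{O(1)}$.

### A.2 Polynomial Pieces

Let $\theta\in\Theta=[-2,2]^M$ list the coefficients of a polynomial map $p_\theta:\mathbb R^D\to\mathbb R^D$ of degree less than $r$. We call $B_\theta=Q\cap p_\theta([-1,1]^D)$ a *piece*.

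**Lemma 1.** *(a) For $S$ in a bounded tame family and $\delta\le1$, the $\delta$-neighborhood of $S$ has measure at most $|S|+C\delta$. For complexity $n$, one may take $C=n^{O(1)}$. In particular, $|B_\theta\triangle B_{\theta'}|\le C|\theta-\theta'|$.*

*(b) For any $r$, any $X\subset Q$ in a tame family, and $0<h<1$, there is a union $U$ of at most $Ch^{-D}$ pieces with $|U\triangle X|\le Ch^{r-D}$.*

*Proof.* (a) Thicken $S$ in one coordinate at a time. At each step, every line in that direction meets the set in a bounded number of intervals, by (F1) or (F3). Each interval grows by at most $2\delta$.

(b) Cut the domains of the maps in (F2) into cubes of side at most $h$, and replace each map by its Taylor polynomial on each cube. Each image moves by at most $Ch^r$ in Hausdorff distance. Apply (a) to $X$ and to each of the $Ch^{-D}$ polynomial images. ∎

### A.3 Volumes and Sampling

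Integrals are not defined by first-order formulas, so we need a substitute. For bounded $S\subset\mathbb R^m$, let $V(S)\geq 0$ be the supremum of the products $h_1\cdots h_m$ with the following property. There is an interval of length $h_1$ such that, for every $x_1$ in it, there is an interval of length $h_2$ such that, for every $x_2$ in it, and so on, the resulting point $x$ lies in $S$. This definition is first-order.

**Lemma 2.** *Fix $b>0$. Let $S\subset[0,1]^m$ belong to a fixed tame family or have complexity $n$.*

*(a) $V(S)\le|S|\le\Lambda(V(S)+t^b)$.*

*(b) In the semialgebraic case, $\Lambda$ operations produce a random point whose density is at most $Ct^{-bm}$ everywhere. On $S$, outside a set of measure $\Lambda t^b$, the density is at least $1/(\Lambda|S|)$.*

*Proof.* Fubini's theorem gives $V(S)\le|S|$. A *type* is a vector $h$ of $m$ powers of two in $[t^b,1]$. There are at most $\Lambda$ types.

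Given a type, set $S_m=S$. Let $S_{i-1}$ consist of those $(x_1,\dots,x_{i-1})$ over which the longest interval in the fiber of $S_i$ has length in $(h_i/2,h_i]$. Let $S^h$ consist of the points whose first $i$ coordinates lie in $S_i$ for all $0\le i\le m$.

Every fiber has at most $\Lambda$ components. Hence a nonempty $S^h$ satisfies

$$|S^h|\le\Lambda\prod_i h_i\le 2^m\Lambda V(S).$$

For a point of $S$, try to choose $h_m,h_{m-1},\dots$ in turn so that it lies in $S^h$. This fails only if the point lies in a fiber of length at most $\Lambda t^b$. The points without a type therefore have total measure at most $\Lambda t^b$. This proves (a).

For (b), choose a type uniformly. Draw $x_1,x_2,\dots$ in turn, each uniformly from the corresponding fiber of $S_i$. If $S^h$ is empty, draw uniformly from the cube. Each fiber used has length between $h_i/2$ and $\Lambda h_i$, which gives both bounds. ∎

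For a function $\varphi\ge0$ on a fixed box, put $\mathcal I(\varphi)=V(\{(x,y):0<y<\varphi(x)\})$. If $\varphi\le Ct^{-b}$, rescaling the last coordinate in Lemma 2(a), used with $2b$, gives

$$\mathcal I(\varphi)\le\int\varphi\le\Lambda(\mathcal I(\varphi)+t^b). \tag{4}$$

**Lemma 3.** *Fix $m$ and $0<\delta<1$. The integral of a semialgebraic function $\varphi:[0,1]^m\to[0,1]$ of complexity $n$ can be computed to accuracy $\varepsilon$ in $n^{O(1)}\varepsilon^{-\delta}$ operations. An unbiased estimate with the same accuracy has the same expected cost.*

*Proof.* Fix a large integer $q$. Suppose $\phi:(0,1)\to[0,1]$ is $C^{q+1}$, and $\phi^{(q)}$ and $\phi^{(q+1)}$ have constant signs. Then $|\phi^{(q)}|$ is monotone. Let $\rho=\min(y,1-y)$, and take a $q$-th difference with step $\rho/(2q)$ on the side of $y$ where $|\phi^{(q)}|$ is larger. This gives $|\phi^{(q)}(y)|\le(4q/\rho)^q$.

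Discard the two end intervals of length $\varepsilon$. Cut the rest into intervals of length about $\varepsilon^{1/q}\rho$, and use a $q$-point Gauss rule on each. The resulting rule has error $O(\varepsilon)$ for all such $\phi$. It has $O(\varepsilon^{-1/q}\log(1/\varepsilon))$ nodes $y_l$ and positive weights $\omega_l$ of sum at most 1.

Compute a cylindrical decomposition adapted to the $C^{q+1}$ locus of $\varphi(x',\cdot)$ and to the signs of these two derivatives. Apply the rule in each band $\alpha_i(x')<x_m<\alpha_i'(x')$. Up to $O(\varepsilon)$, the inner integral equals

$$\sum_{i,l}\omega_l(\alpha_i'-\alpha_i)\,\varphi\bigl(x',\alpha_i+y_l(\alpha_i'-\alpha_i)\bigr).$$

Each function multiplying $\omega_l$, extended by zero, has values in $[0,1]$ and complexity $n^{O(1)}$. Integrate it recursively to accuracy $\varepsilon$ divided by the number of bands. Taking $q>2m/\delta$ proves the first claim.

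For the second, let $\mu_l$ be the result for accuracy $2^{-l}\varepsilon/4$. Draw $l\ge1$ with probability $2^{-l}$ and return $\mu_0+2^l(\mu_l-\mu_{l-1})$. The expectation telescopes to the integral, the error is at most $\varepsilon$, and $\sum_l2^{-l}2^{\delta l}$ is finite. ∎

### A.4 The Learner

**Lemma 4.** *Fix a tame family of subsets of $Q$ and $b,\delta>0$. For small $t$, every member $X$ has an exceptional set $Z$ with $|Z|\le t^b$ and the following property. As long as all counterexamples lie outside $Z$, their number and the complexity of every hypothesis are less than $t^{-\delta}$.*

*Proof.* Let $\delta'>0$. Lemma 1(b), with a sufficiently large order, approximates $X$ to within $t^b/2$ by a union $U$ of $\nu\le Ct^{-\delta'}$ pieces. By (F3), each piece is a disjoint union of sign conditions on boundedly many polynomials of bounded degree. Normalize these polynomials as in (F4). For some $\ell=O(\log(1/t))$, all of them have absolute value in $[2^{-\ell},1]$ outside a set of measure $t^b/2$. Let $Z$ be the union of this set and $U\triangle X$.

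Put

$$\pi(y)=\prod_{i=0}^{\ell}(y+2^{-i})^{2\ell},\qquad \sigma(y)=\frac{\pi(y)}{\pi(y)+\pi(-y)}.$$

For $2^{-\ell}\le y\le1$, all the ratios $|y-2^{-i}|/(y+2^{-i})$ are at most 1, and one is at most $1/3$. So $\sigma$ is within $9^{-\ell}$ of $\mathbf 1\{y>0\}$ when $2^{-\ell}\le|y|\le1$.

Off $Z$, the number of pieces containing $x$ is a sum of $O(\nu)$ products of step functions. Replace each step function by $\sigma$ and subtract $1/2$. After enlarging $\ell$ by a constant factor, the result is at least $1/4$ on $X\setminus Z$ and at most $-1/4$ on $Q\setminus(X\cup Z)$.

Now clear the $O(\nu)$ denominators, each of which is at least $2^{-O(\ell^3)}$, and normalize. We obtain a polynomial $P^*$ of degree at most $n^*=O(\nu\ell^3)$ and Euclidean coefficient norm 1 that separates these two sets with margin $2^{-n^*}$.

Once the learner has $n\ge n^*$, no cut removes any point of the ball of radius $2^{-n-1}/\sqrt m$ around $P^*$. Each cut multiplies the volume of the ellipsoid by at most $e^{-1/(2m+2)}$. Hence the learner never restarts again. It makes $(n^*)^{O(1)}$ cuts in total, with an exponent that depends only on $D$. Take $\delta'$ small. ∎

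## B Proofs

Throughout B.1–B.3, $X$ is fixed, $H$ has complexity at most $t^{-\eta}$, $E=H\triangle X$, and $\tau\in\mathcal S$. Since $\tau\le2t^{1/(j+A)}$, we can choose $\eta=\eta(D,j)$ so that each of the finitely many factors $\Lambda$ is at most $\tau^{-1/3}$ for small $t$.

We first build a tame family $Y_s$ of approximations to $X$ that does not depend on $H$. Outside $G(H,\tau)$, the errors of $H$ coincide with those of $Y_s$. Because the family is tame, its errors at small scales are connected to its errors at large scales, and extrapolation follows these connections.

### B.1 A Reference Family

Let $e=D+4$, $0<s<1$ and $v=s^j$. For $Z\subset Q$, start from $w_0\equiv v$ on $\Theta$ and define

$$
\begin{aligned}
c(\theta)&=v+\int_{B_\theta\setminus Z}1, &
b_i(x)&=1+\int_\Theta w_i(\theta)\mathbf 1_{B_\theta}(x)\,d\theta,\\
g_i(\theta)&=v+\int_{B_\theta\cap Z}b_i^{-j-1}, &
U_i&=s^{j-e}+\int_Z b_i^{-j},\\
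w_{i+1}(\theta)&=w_i(\theta)\Bigl(1+\frac{s^{j-e}g_i(\theta)}{U_i\,c(\theta)}\Bigr).
\end{aligned}\tag{5}
$$

The update favors pieces that lie almost inside $Z$ and cover points that are still poorly covered. Put $\ell=j(M+2)$ and stop at $i^*=j\ell$. The number of steps does not depend on $s$.

Let $z_s=b_{i^*}^{\,j}$ be the result for $Z=X$. Let $z_s^Z$ be the result for a general $Z$ when every integral in (5) is replaced by $\mathcal I$. Define

$$Y_s=\{x\in Q:z_s^X(x)>s^{-2}\}, \tag{6}$$

$$G(H,\tau)=\{x\in H:z_\tau^H(x)\le\tau^{-3}\}\cup\{x\in Q\setminus H:z_\tau^H(x)\ge\tau^{-1}\}. \tag{7}$$

These are first-order formulas that depend only on $D$ and $j$. So $(Y_s)$ is a tame family, and $G(H,\tau)$ can be computed by (F3).

**Lemma 5.** *If $t$ is small and $|E|\le\tau^j$, then $|G(H,\tau)|\le\tau^{j-D-8}$, and $H\triangle Y_s\subset G(H,\tau)$ for all $s\in[\tau/2,4\tau]$.*

*Proof.* In Steps 1 and 2 we use exact integrals, $Z=X$, and small $s$.

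*Step 1: little weight falls outside $X$.* Let $C_i=\int w_i(\theta)c(\theta)\,d\theta$, so that $C_0\le Cv$. By Fubini's theorem,

$$C_{i+1}-C_i=\frac{s^{j-e}}{U_i}\Bigl(v\int w_i+\int_X(b_i-1)b_i^{-j-1}\Bigr)\le C_i+s^{j-e}.$$

Hence, for $i\le i^*$,

$$\int_{Q\setminus X}(b_i-1)\le C_i\le Cs^{j-e}. \tag{8}$$

*Step 2: most of $X$ gets covered.* The functions $w_i$ and $b_i$ increase with $i$, so $m_i=\int_Xb_i^{-j}$ decreases. We claim that $m_{i+\ell}\le\max\{sm_i,s^{j-e}\}$ whenever $i+\ell\le i^*$.

Suppose not, and write $m=m_{i+\ell}$. Then $U_l\le2m/s$ for all $l\ge i$. Jensen's inequality and $m\ge s^j$ give

$$\int_Xb_{i+\ell}^{-j-1}\ge m^{1+1/j}\ge sm.$$

By Lemma 1(b) with $h=s$, some union of $Cs^{-D}$ pieces differs from $X$ by at most $Cs^{j+1}$. One of these pieces, say $B_{\theta^*}$, carries at least $cs^{D+1}m$ of the last integral.

Let $|\theta-\theta^*|\le v$ and $i\le l\le i+\ell$. Since $s^{D+1}m\ge s^{-3}v$, Lemma 1(a) gives

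$$c(\theta)\le Cv,\qquad g_l(\theta)\ge cs^{D+1}m.$$

Each of the $\ell$ updates therefore multiplies $w(\theta)$ by at least $cs^{D+2-e}\ge1/s$. Such parameters $\theta$ have measure at least $v^M$, so

$$C_{i+\ell}\ge v^{M+2}s^{-\ell}=1.$$

This contradicts (8), because $j>e$. Applying the claim $j$ times yields

$$\int_Xz_s^{-1}\le s^{j-e}. \tag{9}$$

*Step 3: stability.* Compare three runs of (5):

- the exact run for $(X,\tau)$;
- the $\mathcal I$-run for $(X,s)$, with $s\in[\tau/2,4\tau]$;
- the $\mathcal I$-run for $(H,\tau)$.

We claim that corresponding quantities agree pointwise up to a factor $\Lambda$. All of them are bounded by a fixed power of $1/t$, and every integral is added to a term of size at least $v$. By (4), replacing an integral by $\mathcal I$ changes that sum by at most a factor $\Lambda$. Replacing $X$ by $H$ changes an integral over $x$ by at most $|E|\le Cv$, because the integrand is at most 1. Replacing $\tau$ by $s$ costs a constant factor. The remaining operations are positive sums, products and quotients. Induction over the fixed number of steps proves the claim.

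Thus $z_s^X$ and $z_\tau^H$ are both within a factor $\tau^{-1/3}$ of $z_\tau$. Let $x\notin G(H,\tau)$. If $x\in H$, then $z_s^X(x)>\tau^{-7/3}>s^{-2}$. If $x\notin H$, then $z_s^X(x)<\tau^{-5/3}<s^{-2}$. This proves the inclusion.

Finally,

$$G(H,\tau)\subset E\cup\{x\in X:z_\tau\le\tau^{-10/3}\}\cup\{x\notin X:z_\tau\ge\tau^{-2/3}\}.$$

On the last set $b_{i^*}\ge2$. By (8) and (9), the total measure is at most $\tau^j+\tau^{j-e-10/3}+C\tau^{j-e}\le\tau^{j-D-8}$. ∎

### B.2 Extrapolation Keeps the Volume Small

**Lemma 6.** *$G(H,\tau)\subset T(H,\tau)$, and $|T(H,\tau)|\le\Lambda(|G(H,\tau)|+\tau^j)$.*

*Proof.* Write $G$ and $T$ for the two sets. Constant curves give the inclusion. Let $G'$ be the closed $\tau^j$-neighborhood of $G$. By Lemma 1(a), $|G'|\le|G|+\Lambda\tau^j$.

For $x\in T$, the curves in (2) with $\gamma(0)=x$ form a nonempty compact set. Let $\gamma_x$ be the one with the lexicographically smallest coefficients. The map $x\mapsto\gamma_x$ has complexity at most $\Lambda$ and is $C^1$ off a closed null set.

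Wherever it is $C^1$, the function $\xi\mapsto\det D_x\gamma_x(\xi)$ is a polynomial of degree less than $Dr$. It equals 1 at $\xi=0$, because $\gamma_x(0)=x$. Lagrange interpolation gives

$$1\le C\sum_{i=1}^{Dr}|\det D_x\gamma_x(\xi_i)|.$$

Integrate over $T$. Each map $x\mapsto\gamma_x(\xi_i)$ takes values in $G'$, so (3) yields $|T|\le\Lambda|G'|$. ∎

### B.3 Proof of Theorem 2

Assume that $|E|\le t$ and that no $\tau\in\mathcal S$ satisfies the conclusion. We prove that $|E|\le t^j$.

**Charts.** Apply (F2) to the fixed tame set

$$K=\{(s,x)\in(0,1)\times Q:x\in X\triangle Y_s\}.$$

If $K$ is null, use no charts. For each chart $\psi(u)=(s(u),x(u))$, $u\in(0,1)^{D+1}$, put

$$J=|\det D\psi|,\qquad \Omega=\{u:J(u)>s(u)^{j+3}\}.$$

Let $W(u)$ be the cube with center $u$ and radius $\rho(u)=s(u)^a$. Let $\Omega^\circ=\{u:W(u)\subset\Omega\}$. These sets are tame and do not depend on $t$ or $H$. We take $t$ so small that $2\tau_0<s_0$, where $s_0$ comes from applying (F1) to $s$ on each $\Omega^\circ$.

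Call $u\in\Omega^\circ$ *good* if $x^{-1}(E)$ occupies at most a fraction $\kappa=3^{-D-1}/(2Dr)$ of $W(u)$.

If $u\in\Omega^\circ$ and $s(u)\in[\tau,2\tau]$, then $s\in[\tau/2,4\tau]$ on $W(u)$, because $s$ is Lipschitz. So $J\ge c\tau^{j+3}$ there. By (3), every measurable $S\subset Q$ with $|S|\le\tau^{j+A}$ satisfies

$$\frac{|W(u)\cap x^{-1}(S)|}{|W(u)|}\le C\tau^{A-3-a(D+1)}=C\tau\le\kappa. \tag{10}$$

**The induction.** We descend through $\mathcal S$ with the hypothesis

$$\mathsf P(\tau):\qquad |E|\le\tau^j,\ \text{ and in every chart, each }u\in\Omega^\circ\text{ with }s(u)=2\tau\text{ is good.}$$

Since $|E|\le t\le\tau_0^{j+A}$, inequality (10) gives $\mathsf P(\tau_0)$.

Now assume $\mathsf P(\tau)$, and write $G=G(H,\tau)$ and $T=T(H,\tau)$. Lemmas 5 and 6 give $|T|\le\tau^{j-D-9}$. As $\tau$ fails the conclusion of the theorem and $t\le\tau$,

$$|E\cap T|\le\tau^{j+A}. \tag{11}$$

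Lemma 5 also gives

$$E\setminus G\ \subset\ X\triangle Y_s\ \subset\ E\cup G\qquad\text{for }s\in[\tau/2,4\tau]. \tag{12}$$

**Step 1: extrapolation from a good point.** Let $u$ be good with $s(u)\in[\tau,2\tau]$, and write $\rho=\rho(u)$. We claim that $x(u')\in T$ for *every* $u'$ in the domain of the chart with $|u'-u|\le2\rho$.

Choose $y$ uniformly in the cube of radius $\rho/2$ around $u$. Since $\xi_i\in[7/8,1]$, the point

$$u_i=u'+\xi_i(y-u')$$

is uniform on a cube inside $W(u)$ of radius at least $\rho/3$. So $x(u_i)\in E$ with probability at most $3^{D+1}\kappa$. By the union bound, some $y$ has $x(u_i)\notin E$ for all $i\le Dr$. Since $\psi(u_i)\in K$, relation (12) gives $x(u_i)\in G$ for all these $i$.

Let $\gamma$ be the Taylor polynomial of degree $r-1$ at 0 of $\xi\mapsto x(u'+\xi(y-u'))$. Then $\gamma(0)=x(u')$ and

$$|\gamma(\xi_i)-x(u_i)|\le C\rho^r\le\tau^j.$$

By (2), this proves the claim.

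**Step 2: goodness spreads.** Let $u$ be as in Step 1. Suppose that $u''\in\Omega^\circ$ has $s(u'')\in[\tau,2\tau]$ and $|u''-u|\le\tau^a/2$. Then $\rho(u'')\le\frac32\rho(u)$, so $W(u'')$ lies within distance $2\rho(u)$ of $u$. Step 1 gives $x(W(u''))\subset T$. By (11) and (10), applied to $S=E\cap T$, the point $u''$ is good.

By (F1), every $u\in\Omega^\circ$ with $s(u)\in[\tau,2\tau]$ is joined to the level $s=2\tau$ by a path in $\Omega^\circ\cap\{\tau\le s\le2\tau\}$. The endpoint is good by $\mathsf P(\tau)$, and goodness spreads along the path. Hence all such $u$ are good. By Step 1, they also satisfy $x(u)\in T$.

**Step 3: the remaining error is small.** By (12), $[\tau,2\tau]\times(E\setminus T)\subset K$. By Step 2, this set meets no $\psi(\Omega^\circ)$. Therefore (3) gives

$$\tau|E\setminus T|\le\sum_\psi\int_{\{u\notin\Omega^\circ:\ \tau\le s(u)\le2\tau\}}J. \tag{13}$$

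Points outside $\Omega$ contribute at most $C\tau^{j+3}$. The other points lie in $\Omega$, within distance $(2\tau)^a$ of its complement. By Lemma 1(a), they have measure at most $C\tau^a$.

To bound $J$ at such a point, take a cube $W$ of side $c\tau$ that contains it, lies in the domain of the chart, and has $s\in[\tau/2,4\tau]$ throughout. By (3), (12) and Lemma 5,

$$\frac1{|W|}\int_WJ\le C\tau^{-D-1}\cdot\tau\,|E\cup G|\le C\tau^{j-2D-8}.$$

On $W$, the function $\det D\psi$ is within $C\tau^{r-1}$ of a polynomial of degree at most $r-2$. For such polynomials, the supremum over a cube is at most $C$ times the mean absolute value. Hence $J\le C\tau^{j-2D-8}$ on $W$.

Since $a=2D+11$, the right side of (13) is at most $C\tau^{j+3}$. Together with (11), this gives

$$|E|\le C\tau^{j+2}\le(\tau/2)^j.$$

Step 2 showed that the points of $\Omega^\circ$ with $s(u)=\tau$ are good, so $\mathsf P(\tau/2)$ holds. The smallest $\tau\in\mathcal S$ is less than $2t$, and we conclude that $|E|\le t^j$. ∎

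### B.4 Proof of Theorem 1

**The learned set.** Apply Lemma 4 with a small $\delta\le\eta$ and a large $b$. Given the past, each test point has density at most $Ct^{-D(j+A+1)}$. The probability that some test point falls in $Z$ is therefore at most $CNt^{b-D(j+A+1)}$. By the choice of $b$, this is below any prescribed power of $t$.

Call a round *regular* if its index is at most $2t^{-\delta}$ and its hypothesis has complexity at most $t^{-\delta}$. If no test point falls in $Z$, then all rounds are regular.

Consider a regular round with $|H\triangle X|>t^j$. Each test point is misclassified with probability at least $t^\beta/\Lambda$. If $|H\triangle X|>t$, this follows from the uniform component of the test distribution. Otherwise it follows from Theorem 2 and Lemma 2(b), whose exceptional set has measure $\Lambda t^{j+A+1}\le t^{j+A}/2$.

The round draws at least $ct^{-\beta-1+2\delta}$ points. For small $\delta$, it finds no error with probability at most $\exp(-t^{-1/2})$. A union bound over the regular rounds shows that, for large $N$, the final hypothesis satisfies

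$$\mathbb E|H\triangle X|\le2t^j=2N^{-j/(\beta+1)}. \tag{14}$$

**Variance.** Let $f_R$ be $f$ clipped to $[-R,R]$. Since $1/\chi'\le2(1+R)^2$ on this interval,

$$\|f_R-\hat f\|_1\le2(1+R)^2|H\triangle X|. \tag{15}$$

We also have $|f_R-\hat f|\le2R$ and $\|f-f_R\|_2^2\le R^{2-p}\|f\|_p^p$. The estimator is unbiased conditionally on $H$, so

$$\operatorname{Var}\hat I_N\le\frac CN\Bigl(R^{2-p}\|f\|_p^p+R^3\,\mathbb E|H\triangle X|\Bigr)+\varepsilon^2. \tag{16}$$

Choose $R=N^{k/(p-2)}$, $\varepsilon=N^{-k}$ and $j\ge(\beta+1)\bigl(k+3k/(p-2)\bigr)$. This choice is possible because $\beta$ does not depend on $j$. By (14), the variance is $O(N^{-k})$.

**Time.** Lemma 4 holds for every $\delta$. So, outside an event whose probability is below any prescribed power of $1/N$, all hypotheses have complexity $N^{o(1)}$. By (F3) and Lemma 2, each test point and each value of $\hat f$ then costs $N^{o(1)}$ operations.

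The number $R+\int\hat f$ is the volume of the semialgebraic set $\{(u,z):|z|\le R,\ (u,\chi(z))\in H\}$. Lemma 3, with a small enough exponent, gives $\hat\mu$ in $N^{1/2+o(1)}$ expected operations.

In every run there are at most $\sqrt N+1$ rounds, and the degree is $O(\sqrt N)$. The expected cost given the hypotheses is thus always polynomial in $N$, and the exceptional event contributes a negligible amount. ∎

### B.5 Proof of Theorem 3

Run the learning stage of Algorithm 1 on each coordinate of $g$, viewed as a function of $(\lambda,u)$, with budget $\lfloor N/d'\rfloor$. Let $\tilde g$ be the vector of the resulting control variates. By (14) and (15),

$$\mathbb E\|g-\tilde g\|_1\le C\bigl(R^{1-p}+R^2N^{-j/(\beta+1)}\bigr).$$

Put $\varepsilon=N^{-k}$. Choose $R$ as a power of $N$, and then $j$, so that the right side is $O(\varepsilon^{d'+1})$.

Given $\lambda$, take a cube $W_\lambda\subset[0,1]^{d'}$ of side $\varepsilon$ that contains it. Let $\hat g(\lambda)$ be the average of $\tilde g$ over $W_\lambda\times(0,1)^d$, computed deterministically to accuracy $\varepsilon$ by Lemma 3. Then

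$$\Delta:=\sup_\lambda\|\hat g(\lambda)-\nabla F(\lambda)\|\le C(L+1)\varepsilon+C\varepsilon^{-d'}\|g-\tilde g\|_1.$$

Hence $\mathbb E\Delta=O(\varepsilon)$.

Summing $\hat g$ along the edges of a grid of mesh $\varepsilon$ gives $F(\lambda)-F(0)$ at every grid point, up to $O(\Delta+\varepsilon)$. The best grid point has the required optimality gap and is found in polynomial time.

If $F$ is $c$-strongly convex, run projected gradient descent with $\hat g$ and step size $1/L$ instead. In the Euclidean norm, the iterates satisfy

$$\|\lambda_{i+1}-\lambda^\star\|\le(1-c/L)\|\lambda_i-\lambda^\star\|+\Delta/L.$$

After $\lceil\log^2N\rceil$ steps, the distance to $\lambda^\star$ is $O(\Delta+\varepsilon)$. So is the optimality gap, because $F$ is Lipschitz on the box. As in B.4, each step takes $N^{1/2+o(1)}$ expected operations. ∎

### B.6 Proof of Theorem 4

(a) Lemma 4 is uniform over a tame family, and so is the bound on the density of the test points. Outside an event of probability $O(1/N)$, there are therefore $N^{o(1)}$ rounds, each with $N^{1-o(1)}$ test points.

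A hypothesis with error above $N^{-1+\delta/4}$ misclassifies each test point with probability at least $N^{-1+\delta/4}/2$. It survives such a round with probability at most $\exp(-N^{\delta/8})$. Hence $\mathbb E|H\triangle X|=O(N^{-1+\delta/4})$ uniformly over the family. Apply (16) with $R=N^{\delta/4}$, $\varepsilon=1/N$ and $p=2+4/\delta$.

(b) Divide $(0,1)$ into $2N$ equal intervals and fix the randomness of the method. Let $y$ be its output on the zero function, which is the indicator of the empty interval. At least half of the $2N$ intervals contain no node of this run, and their indicators produce the same output.

Take the zero function with probability $1/2$, and otherwise the indicator of a uniformly chosen interval. The average squared error is at least

$$\tfrac12y^2+\tfrac14\Bigl(y-\frac1{2N}\Bigr)^2\ge\frac1{32N^2}.$$

Averaging over the randomness proves the claim.

(c) For fixed randomness, the output takes at most $N+1$ values as $\theta$ ranges over $(0,1)$. Its error $\mathrm{err}_N(\theta)$ is therefore at least $1/(4N+4)$ in absolute value on a set of measure at least $1/2$. It follows that

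$$\int_0^1\mathbb E\min\{1,N^2\,\mathrm{err}_N(\theta)^2\}\,d\theta\ge\frac1{128}.$$

If the mean squared error were $o(N^{-2})$ for every $\theta$, the left side would tend to zero by dominated convergence. ∎
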